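\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}
\title{The Generalized Colonel Blotto Game with Unequal Budgets: All Pure Equilibria, and the Asymptotic Value When No Battlefield Is Too Valuable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversaries in security, communications, and politics often divide fixed budgets among contests that can be partly won. The generalized Colonel Blotto game of Ferdowsi, Sanjab, Saad, and Ba\c{s}ar models this through an arctangent payoff of steepness $k$, and its main theorem asserts that pure Nash equilibria exist for all large $k$. In this paper, the pure equilibria are determined for all budgets $A>B>0$, all battlefield values, and all $k$. One exists exactly when $k$ is \emph{at most} a threshold, and none exists under the hypothesis of that theorem. The game is then solved asymptotically in mixed strategies, provided that every normalized battlefield value is below $B/(2A)$. In this range, its value is obtained in closed form up to $O(k^{-3/2}\log k)$, with explicit marginals that are optimal to the same accuracy. In the same range, every exact equilibrium is shown to make the richer player keep a garrison of explicit size, of order $k^{-1/2}$, on each battlefield with high probability. The main tool is a stability theorem for couplings with a constant sum.
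\end{abstract}

\section{Introduction}
Competition over several fronts under a fixed budget arises in network security, wireless jamming, advertising, and elections. Its standard model is the \emph{Colonel Blotto game} (\emph{CBG}), in which each battlefield goes entirely to the player who commits more to it.

Much is now known about the mixed equilibria of the CBG. The works in \cite{GW,Rob} treat equal budgets and equal battlefields, respectively, and \cite{KR} solves the relaxation in which budgets bind only in expectation. Using joint mixability \cite{WW}, the work in \cite{PRL} shows that the relaxed solution can be played under hard budgets $A\ge B$ exactly when no normalized battlefield value exceeds $B/(2A)$. Recently, \cite{BG} gave an exact sampler in this range and an approximation scheme for all parameters. Less is known for smooth payoffs. Conditions for pure solutions go back to \cite{Bla}, and difference-form payoffs are known to obstruct interior pure equilibria in single contests \cite{Hir}. Polynomial payoffs are studied in \cite{Maz}. The work in \cite{VLS} gives approximate equilibria whose error vanishes when the payoff steepens and the number of battlefields grows.

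The \emph{generalized Colonel Blotto game} (\emph{GCBG}) of Ferdowsi, Sanjab, Saad, and Ba\c{s}ar \cite{FSSB} replaces the winner-take-all rule by an arctangent of steepness $k$. Theorem~4 of \cite{FSSB} asserts that, for large $k$, a pure Nash equilibrium (NE) results when the richer player outbids any given allocation of the opponent by suitable margins. The stated value for that player tends to $1$. However, the proof evaluates only a min--max over pure strategies, which lets the richer player move second. It does not check the deviations of the poorer player, and we show that the assertion is false.

The main contribution of this paper is to replace that theorem by the following results.
\begin{itemize}
\item For all $A>B>0$, all values, and all $k$, we give a necessary and sufficient condition for a pure NE and identify that NE (Theorem~\ref{pure}). The condition fails in every instance covered by \cite[Theorem~4]{FSSB}.
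\item When all values are below $B/(2A)$, we find the terms of order $1$, $k^{-1}\log k$, and $k^{-1}$ in the value as $k\to\infty$, and strategies attaining them (Theorem~\ref{value}). The number of battlefields is fixed. The first term is the known value of the CBG \cite{PRL}. To our knowledge, the other two are new.
\item Under the same condition, we find the limiting law of the richer player's small allocations in every exact NE (Theorem~\ref{floor}).
\end{itemize}

The marginals that we need have gaps, atoms, and non-monotone densities, so the coupling results used in \cite{PRL,BG} do not apply to them. Theorem~\ref{stable} supplies the couplings. We do not give the exact mixed equilibria at finite $k$, nor the asymptotic value when some battlefield is worth $B/(2A)$ or more. A numerical example closes the paper.

\section{Game Model}
\subsection{Classical Colonel Blotto Game}
Players $a$ and $b$ have budgets $A>B>0$, and $D\triangleq A-B$. The battlefields $\mathcal N=\{1,\dots,n\}$, $n\ge2$, have values $v_1\ge\dots\ge v_n>0$ that sum to one. The players simultaneously choose $\bs x,\bs y\in\mathbb R_+^n$ with $\sum_i x_i\le A$ and $\sum_i y_i\le B$. In the CBG, the larger of $x_i$ and $y_i$ earns $v_i$, and ties are split.

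Let $L_i\triangleq2Av_i$ and, for a budget $R\le A$, let
\begin{equation}\label{base}
\nu_i^0\triangleq(1-R/A)\,\delta_0+(R/A)\,\Unif[0,L_i].
\end{equation}
If $L_1\le B$, these laws are optimal marginals of the CBG, with $R=A$ for player $a$ and $R=B$ for player $b$, who then earns $B/(2A)$ \cite{KR,PRL}.

\subsection{Generalized Colonel Blotto Game}
For $k>0$, let $F(t)\triangleq\frac12+\frac1\pi\arctan(kt)$. The utilities of the GCBG \cite{FSSB} are
\[
\tilde U^a=\sum_i v_iF(x_i-y_i),\quad \tilde U^b=\sum_i v_iF(y_i-x_i).
\]
They are continuous and sum to one. Hence a mixed NE exists \cite{Gli}, and all NEs give the same payoffs $V^a(k)=1-V^b(k)$. An allocation $t$ played against a marginal $\mu$ earns the share $(F*\mu)(t)=\int F(t-r)\,d\mu(r)$ of a battlefield.

To compare $F$ with a step, put $\eps\triangleq1/(\pi k)$ and $K(t)\triangleq\frac1\pi\arctan\frac1{kt}$. Then $F(t)=\mathbf 1_{t>0}-K(t)$ for $t\ne0$. The function $K$ is odd and decreases on $(0,\infty)$. For $t>0$,
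\begin{gather}
0\le\frac{\eps}{t}-K(t)\le\frac{\pi^2\eps^3}{3t^3},\label{K}\\
\Lambda(t)\triangleq\int_0^tK\le\eps+\frac\eps2\log(1+k^2t^2).\label{Lam}
\end{gather}

\section{Solution of the GCBG}
\subsection{Pure Strategies}
We first reduce the search for a pure NE to one candidate. Let $\bs e_i$ denote the $i$th unit vector.

\begin{proposition}\label{corner}
If $(\bs x,\bs y)$ is a pure NE, then $v_1>v_2$, $\bs x=A\bs e_1$, and $\bs y=B\bs e_1$.
\end{proposition}
\begin{proof}
Both budgets are spent, since $F$ is strictly increasing. Regard $\tilde U^a$ as a function of $\bs z=\bs x-\bs y\in\mathbb R^n$. Let $\bs h$ be a small vector with zero sum, such that $h_i\ge0$ where $x_i=0$ and $h_i\le0$ where $y_i=0$. The deviations $\bs x+\bs h$ and $\bs y-\bs h$ are both feasible, and each turns $\bs z$ into $\bs z+\bs h$. Neither is profitable, so $\tilde U^a(\bs z+\bs h)=\tilde U^a(\bs z)$.

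Let $S=\{i:x_i+y_i>0\}$. Within the space of zero-sum vectors supported on $S$, these $\bs h$ fill a neighborhood of a small positive multiple of $\bs y/B-\bs x/A$. By analyticity, $v_iF(z_i+t)+v_jF(z_j-t)$ is therefore constant in $t\in\mathbb R$ for all distinct $i,j\in S$. Letting $t\to\pm\infty$ shows that the constant is $v_i=v_j$. Thus $F(z_i)+F(z_j)=1$, that is, $z_i+z_j=0$. If $|S|\ge2$, summing over pairs gives $D=0$, a contradiction.

Hence $S=\{i\}$. A small transfer by $b$ to any $j\ne i$ is unprofitable, so $v_iF'(D)\ge v_jF'(0)$ and $v_i>v_j$.
\end{proof}

To test this candidate, define
\[
\Gamma(k)\triangleq\sup\frac{\sum_{j\ge2}v_j\arctan(kt_j)}{\arctan(k(D+T))-\arctan(kD)},
\]
where the supremum is over $t_2,\dots,t_n\ge0$ whose sum $T$ lies in $(0,B]$.

\begin{theorem}\label{pure}
The GCBG has a pure NE if and only if $\Gamma(k)\le v_1$, and then $(A\bs e_1,B\bs e_1)$ is the only one. If $v_1=v_2$, this never happens. If $v_1>v_2$, it happens exactly for $k\in(0,k^*]$, where
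\[
\frac1A\sqrt{\frac{v_1}{v_2}-1}\le k^*<\frac1D\sqrt{\frac{v_1}{v_2}-1}.
\]
\end{theorem}
\begin{proof}
The inequality $\Gamma(k)\le v_1$ says that $b$ has no profitable deviation from the candidate. We show that it also rules out deviations by $a$. Let $m[I]$ be the average of $F'$ over an interval $I$. Moving amounts $t_j$ with sum $T\in(0,A]$ away from battlefield~1 gains $G=\sum_{j\ge2}v_j(F(t_j)-\frac12)$ and costs $a$ the amount $v_1T\,m[D-T,D]$.

If $T\le B$, then $G\le v_1T\,m[D,D+T]$. This is at most the cost, because $F'(D+u)\le F'(D-u)$ for $u\ge0$.

If $T>B$, apply the condition to the amounts $t_jB/T$. Concavity of $F$ on $\mathbb R_+$ gives $G\le v_1T\,m[D,A]$. On the nonnegative part of $[D-T,D]$ we have $F'\ge F'(D)\ge m[D,A]$. The negative part, if any, has length at most $B$, so the average of $F'$ over it is at least $m[0,B]\ge m[D,A]$. Again the gain is at most the cost. With Proposition~\ref{corner}, this proves the first two claims.

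Next, for $0<t\le T$, consider
\[
\frac{\arctan(kt)}{\arctan(k(D+T))-\arctan(kD)}.
\]
Its logarithmic derivative in $k^2$ is the average of $u^2/(1+k^2u^2)$ over $[D,D+T]$ minus the average over $[0,t]$, both with weight $1/(1+k^2u^2)$. A weighted average of an increasing function grows when either endpoint moves right, so the derivative is nonnegative. Thus $\Gamma$ is a supremum of continuous nondecreasing functions, and $\{k:\Gamma(k)\le v_1\}$ is a relatively closed initial interval of $(0,\infty)$. Finally,
\[
v_2(1+k^2D^2)<\Gamma(k)\le v_2(1+k^2A^2).
\]
For the upper bound, the numerator in $\Gamma$ is at most $v_2kT$ and the denominator is at least $kT/(1+k^2A^2)$. For the lower bound, take $t_2=T$ small. The numerator is $v_2kT+O(T^3)$, and the denominator is $kT/(1+k^2D^2)-cT^2+O(T^3)$ with $c>0$. The bounds on $k^*$ follow.
\end{proof}

\begin{corollary}
No instance satisfying the hypothesis of \cite[Theorem~4]{FSSB} has a pure NE.
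\end{corollary}
\begin{proof}
That hypothesis requires $kD\ge\sum_{i<n}\sqrt{v_i/v_n-1}$, and this sum is at least $\sqrt{v_1/v_2-1}$.
\end{proof}

\subsection{Coupling Marginals under a Hard Budget}
Large $k$ therefore calls for mixed strategies. Payoffs depend only on the marginals, but these must be coupled so that every draw respects the budget. Throughout this subsection, fix $R$ with $L_1<R\le A$. This forces $n\ge3$.

Let $\mathcal X=\{\bs r\in\mathbb R_+^n:\sum_lr_l=R\}$. For a finite measure $\omega\ge0$ on $\mathcal X$, let $[\omega]$ be its tuple of marginals. Such tuples are called \emph{mixable}, and they form a convex cone. A tuple of signed measures is \emph{balanced} if its entries have a common mass $m$ and their first moments sum to $mR$. Mixable tuples are balanced. We use two known facts.

\emph{Fact 1} (Wang and Wang \cite{WW}). Laws with nonincreasing densities on supports $[0,b_l]$, whose means sum to $M$, have a coupling with constant sum if and only if
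\[
\max_lb_l\le M\le\sum_lb_l-\max_lb_l .
\]
Here the first inequality implies the second, since $M\le\frac12\sum_lb_l$. Sufficiency persists when atoms at $0$ are allowed: spread each over $[0,\zeta]$, which raises the means, and take a weak limit as $\zeta\to0$. Hence a balanced tuple is mixable if its $l$th entry is a nonnegative atom at $0$ plus a nonnegative nonincreasing density on $[0,L_l]$.

\emph{Fact 2} (the sphere construction, going back to \cite{GW}). Call a product of intervals $[b_l-h_l,b_l]\subset[0,L_l]$ a \emph{box} if each interval is $\{0\}$ or has positive length, the midpoints $c_l$ sum to $R$, and $\max_lh_l\le\frac12\sum_lh_l$. Then there are coplanar vectors $\bs w_l\in\mathbb R^3$ of lengths $h_l/2$ with zero sum. If $\bs\xi$ is uniform on the unit sphere, the point with coordinates $c_l+\langle\bs w_l,\bs\xi\rangle$ lies in $\mathcal X$, and its marginals are uniform on the sides of the box. We call its law a \emph{box measure}.

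If $\bs\xi$ is instead uniform on a centered disc of radius less than one in the plane of the $\bs w_l$, we call the law a \emph{disc measure}. It is at most a multiple of the box measure, since the projected sphere has density at least $1/(2\pi)$ on the unit disc. Its $l$th marginal is $\delta_0$ or has a bounded density with compact support in $(0,L_l)$.

Finally, call $\omega$ \emph{removable} if $\bs\nu^0-c[\omega]$ is mixable for some $c>0$, with $\bs\nu^0$ as in \eqref{base}. This property passes to finite sums, positive multiples, and smaller measures. Let $j(1)=2$ and $j(i)=1$ for $i>1$.

\begin{lemma}\label{discs}
(a) Some removable disc measure has a density in every marginal.

(b) For each $i$ and each compact $J\subset(0,L_i)$, there is a removable disc measure under which $(r_i,r_{j(i)})$ is uniform on an open ellipse whose projection on the $r_i$ axis contains $J$.
\end{lemma}
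\begin{proof}
If $R=A$, use the box $\prod_l[0,L_l]$, whose marginals are $\bs\nu^0$. Since $L_1<\frac12\sum_lL_l$, the $\bs w_l$ can be taken as the sides of a strictly convex polygon in which sides $i$ and $j(i)$ are adjacent, and hence not parallel. A radius close to one gives both claims.

Now let $R<A$. Consider a finite list of boxes in which every positive right endpoint $b_l$ is either $L_l$ or the left endpoint of the $l$th side of an earlier box. We claim that all their box measures are removable. Subtract their marginals from $\bs\nu^0$ with weights $c,c^2,c^3,\dots$. For small $c$, the atoms at $0$ and the step densities stay positive. Every upward jump inside $(0,L_l)$ is outweighed by a downward jump at the same point, coming from an earlier box. The remainder is thus mixable by Fact~1, which proves the claim.

Fix $i$ and write $j=j(i)$. Let $S$ be the shortest initial segment of $\mathcal N\setminus\{i\}$ with $\sum_SL_l>R$. It exists because $2A-L_i>R$, and $|S|\ge2$. Its first element is $j$. Call its last element $p$. Then $E\triangleq\sum_SL_l-R$ lies in $(0,L_p]$. Sides not specified below are $\{0\}$.

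\emph{First box.} Take $b_l=L_l$ on $S$, $h_p=E$, and $h_l=E/(|S|-1)$ on $S\setminus\{p\}$.

\emph{Second box.} Take $b_p=L_p-E$ and $b_l=L_l$ on $S\setminus\{p\}$, so that $\sum_Sb_l=R$. For small $\zeta>0$, let the $i$th side be $[\zeta,L_i]$, and put $h_l=b_l(L_i+\zeta)/R$ on $S$. The three numbers $h_i$, $h_j$, and $\sum_{S\setminus\{j\}}h_l$ sum to $2L_i$. Each is below $L_i$ for small $\zeta$, because $0<L_j<R$. So they are the sides of a nondegenerate triangle, and $\bs w_i,\bs w_j$ can be chosen nonparallel. Taking $\zeta$ small and the radius close to one proves (b).

\emph{Third box.} List the first two boxes for every $i$, with a common small $\zeta$. For any one of the sets $S$, put $b_l=L_l$ on $S$ and $b_l=\zeta$ elsewhere. Then $E'\triangleq\sum_lb_l-R$ lies in $(0,R)$, and
\[
\sum_l\min(b_l,E')\ge2E'.
\]
Indeed, this follows from $E'<R$ if no $b_l$ exceeds $E'$, follows from $b_l<R$ if exactly one does, and is clear otherwise. Choose $h_l$ proportional to $\min(b_l,E')$, with sum $2E'$. This box may be appended to the list, and all its sides have positive length. This proves (a).
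\end{proof}

We next use these discs to absorb errors in the marginals, by a continuous form of the usual switching moves for tables with fixed margins. Call a family of signed tuples \emph{absorbable} if there is a single positive combination $\omega$ of finitely many removable disc measures such that $[\omega]+\bs\tau$ is mixable for every $\bs\tau$ in the family. Finite sums of absorbable families are absorbable.

\begin{lemma}\label{absorb}
Fix $C>0$ and compact sets $J_l\subset(0,L_l)$. The balanced tuples whose $l$th entry has a density supported in $J_l$ and bounded in absolute value by $C$ form an absorbable family.
\end{lemma}
\begin{proof}
Take a disc measure from Lemma~\ref{discs}(b), with ellipse $\Omega$ and $j=j(i)$. Redraw the coordinates other than $i,j$ from their conditional law given $r_i+r_j$. This preserves all marginals and the sum $R$. Keeping this conditional law, we may change the density of $(r_i,r_j)$ on $\Omega$. The other marginals are unaffected as long as the law of $r_i+r_j$ is unchanged.

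Let $\Phi$ be Lipschitz with compact support in $\Omega$, and let $\Phi_i,\Phi_j$ be its marginal densities. Add $(\partial_i-\partial_j)\Phi$ to a large multiple of the uniform density on $\Omega$. The result is nonnegative, and the added term integrates to zero along each line on which $r_i+r_j$ is constant. So marginal $i$ changes by $\Phi_i'$, marginal $j$ changes by $-\Phi_j'$, and no other marginal changes. This gives two absorbable families.

\emph{Transfers.} Bounded multiples of one fixed $\Phi$ with $\int\Phi=1$ move any bounded amount of first moment between coordinates $i$ and $j$, without changing masses.

\emph{Changes in one coordinate.} Let $f$ range over uniformly bounded functions on a compact interval $J\subset(0,L_i)$, with zero integral and zero first moment. Then $f=\psi''$ with $\psi$ supported in $J$. Choose $\Omega$ for this $J$, and let $m(r_i)$ be the affine function giving the midpoints of its chords in the $r_j$ direction. For a fixed smooth probability density $\chi$ supported close to $0$, take
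\[
\Phi=\partial_i\big[\psi(r_i)\,\chi(r_j-m(r_i))\big].
\]
These functions are uniformly Lipschitz, with $\Phi_i=\psi'$ and $\Phi_j=0$. The move therefore adds $f$ to marginal $i$ and changes no other marginal.

Now take a tuple as in the statement. Subtract a bounded multiple of the marginals from Lemma~\ref{discs}(a) to make its mass zero. Such multiples, of either sign, are absorbable. The first moments now sum to zero, so transfers along the pairs $(i,1)$ make each of them zero. What remains is uniformly bounded and supported in fixed compact subintervals of the $(0,L_l)$. It is thus a sum of $n$ changes in one coordinate.
\end{proof}

\begin{theorem}\label{stable}
Let $L_1<R\le A$. The following holds for all sufficiently small $\gamma>0$. Let $\nu_l$, $l\in\mathcal N$, be probability laws on $[0,L_l+\gamma]$ whose means sum to $R$. If
\[
\nu_l\ge(1-\gamma)\nu_l^0\quad\text{on } Z_l\triangleq\{0\}\cup[\gamma,L_l-\gamma]
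\]
as measures, for every $l$, then $\bs\nu$ is mixable.
\end{theorem}
\begin{proof}
Fix $\kappa\in(0,R-L_1)$. Let $\bs\sigma$ be any balanced tuple of nonnegative measures on the intervals $[0,L_l+\kappa]$, with mass at most one. For each $i$, distribute $r_i$ according to $\sigma_i$ and set
\[
r_l=\frac{R-r_i}{2A-L_i}\,L_l+a_l\xi\qquad(l\ne i).
\]
Here $\xi$ is independent and uniform on $[-1,1]$, and the $a_l$ are small nonzero constants with zero sum. The fraction stays in a compact subset of $(0,1)$. Summing these $n$ measures on $\mathcal X$ gives a mixable tuple $\bs\sigma+\bs\tau$, where $\bs\tau$ satisfies the conditions of Lemma~\ref{absorb} with $C$ and $J_l$ independent of $\bs\sigma$. That lemma gives a single $\omega$ for which $[\omega]-\bs\tau$ is always mixable. Adding the two tuples,
\begin{equation}\label{reservoir}
\bs\sigma+[\omega]\ \text{is mixable for every such }\bs\sigma.
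\end{equation}

Since $\omega$ is removable, $\bs\nu^0=c[\omega]+[\Pi]$ for some $c>0$ and $\Pi\ge0$. Take $\gamma\le\kappa$ so small that $\omega$ is carried by $\prod_lZ_l$, and let $\Pi'$ be the restriction of $\Pi$ to this set. By the hypothesis,
\[
\bs\sigma\triangleq\bs\nu-(1-\gamma)\big(c[\omega]+[\Pi']\big)
\]
is nonnegative and balanced. Its mass is at most $\gamma+\sum_l2\gamma/L_l$, which is below $c(1-\gamma)$ for small $\gamma$. By \eqref{reservoir} and scaling, $\bs\sigma+c(1-\gamma)[\omega]$ is mixable. Adding $(1-\gamma)[\Pi']$ gives $\bs\nu$.
\end{proof}

\subsection{The Value for Large $k$}
We now assume $v_1<B/(2A)$, so that Theorem~\ref{stable} applies to both budgets. We take $k$ large, and implied constants may depend on $A$, $B$, and the $v_i$. Put $\Delta\triangleq k^{-3/2}\log k$, $d\triangleq D/B$, and
\begin{gather*}
\bar s_i\triangleq\sqrt{d\eps L_i},\quad s_i\triangleq\bar s_i-6\eps,\quad \lambda_i\triangleq\log(L_i/\bar s_i),\\
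W(k)\triangleq\frac{B}{2A}+\frac{D\eps}{2A^2}\sum_i\Big(\lambda_i+\frac32\Big).
\end{gather*}
We drop the index $i$ when working on one battlefield. Note that $s$ and $\eps/s$ have order $k^{-1/2}$, and $\lambda$ has order $\log k$.

Both players' marginals are built from one measure. For $\ell=L+O(k^{-3/4})$, let $\eta$ have density $1+g$ on $[0,\ell]$, where
\[
g(r)=\Big(\frac\eps r+\frac{\eps}{\ell+s-r}\Big)\mathbf 1_{[s,\ell]}(r).
\]
We have $\log(\ell/s)=\lambda+O(k^{-1/2})$, and $g$ is symmetric about $(\ell+s)/2$. Hence, up to $O(\Delta)$,
\begin{equation}\label{moments}
\int d\eta=\ell+2\eps\lambda,\qquad\int r\,d\eta=\frac{\ell^2}2+\eps L\lambda.
\end{equation}

\begin{lemma}\label{common}
Uniformly for $t\ge s$, $(F*\eta)(t)\le t+\eps\lambda+O(\Delta)$.
\end{lemma}
\begin{proof}
By \eqref{K}, $\Lambda(t)-\Lambda(t')=\eps\log(t/t')+O(\Delta)$ for $t,t'\ge s$. Let $t\in[s,\ell]$. Since $g\le2\eps/s$, \eqref{Lam} gives $\int|K(t-r)|g(r)\,dr=O(\Delta)$. Therefore
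\begin{align*}
(F*\eta)(t)={}&t+\eps\log\frac\ell s+\eps\log\frac{t}{\ell+s-t}\\
&+\Lambda(\ell-t)-\Lambda(t)+O(\Delta).
\end{align*}
The bound follows from $\Lambda(\ell-t)\le\Lambda(\ell+s-t)$. For $t\in[\ell,\ell+s]$,
\[
(F*\eta)(t)\le\int d\eta-\int_s^\ell K=\ell+\eps\lambda+O(\Delta).
\]
For $t>\ell+s$, the whole mass of $\eta$ is less than $t$.
\end{proof}

Player $a$ raises its smallest allocations to $s$. This limits what $b$ collects from the battlefields that $b$ leaves empty.

\begin{proposition}\label{playera}
For large $k$, player $a$ has a strategy against which $b$ earns at most $W(k)+O(\Delta)$.
\end{proposition}
\begin{proof}
Let $|\theta-1|\le k^{-3/4}$, with the same $\theta$ on all battlefields. Define
\begin{equation}\label{mu}
\tilde\mu=(s+\eps)\delta_s+\eta|_{[s,\ell]},\qquad\mu=\frac{\tilde\mu}{\theta L},
\end{equation}
where $\ell$ is chosen so that the mass $\ell+\eps+2\eps\log(\ell/s)$ of $\tilde\mu$ equals $\theta L$. Then $\ell=L+O(k^{-3/4})$, and $\ell$ is continuous in $\theta$. By \eqref{moments}, the first moment of $\tilde\mu$ is $\ell^2/2+\eps L\lambda+s^2/2+O(\Delta)$. So $\mu$ has mean
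\[
\theta L/2-\eps(1+\lambda-d/2)+O(\Delta).
\]
By the intermediate value theorem, some $\theta$ in the given range makes the means sum to $A$. It satisfies
\begin{equation}\label{thetaa}
A(\theta-1)=\eps\sum_i(1+\lambda_i-d/2)+O(\Delta).
\end{equation}
The density of $\mu$ is at least $1/(\theta L)$ on $[s,\ell]$. Hence, for large $k$, Theorem~\ref{stable} with $R=A$ gives a strategy with marginals $\mu_i$.

We claim that, for all $y\ge0$,
\[
(F*\tilde\mu)(y)\le y+\eps(1+\lambda)+O(\Delta).
\]
For $y\ge s$ this follows from Lemma~\ref{common}, because $\tilde\mu$ arises from $\eta$ by moving mass to the right and adding mass $\eps$. At $y=0$, \eqref{K} bounds the left side by $\eps\int r^{-1}d\tilde\mu=\eps(1+\lambda)+O(\Delta)$. On $[0,s]$ the left side is convex, because $F$ is convex on $(-\infty,0]$. This proves the claim.

Since $v_i/L_i=1/(2A)$, player $b$ earns at most
\[
\frac{B+\eps\sum_i(1+\lambda_i)}{2A\theta}+O(\Delta).
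\]
By \eqref{thetaa}, this equals $W(k)+O(\Delta)$.
\end{proof}

Player $b$, in turn, replaces many of its small allocations by zero.

\begin{proposition}\label{playerb}
For large $k$, player $b$ has a strategy against which every $\bs x$ earns at most $1-W(k)+O(\Delta)$. For each fixed $u\in(0,1)$ there is $c_u>0$ such that, for large $k$, this bound drops by $c_uk^{-1/2}$ whenever $x_i\le u\bar s_i$ for some $i$.
\end{proposition}
\begin{proof}
Again let $|\theta-1|\le k^{-3/4}$, but now put $\ell=\theta L$. With $\varphi(r)=\min(1,s^2/r^2)$, define
\begin{equation}\label{nu}
\tilde\nu=P\delta_0+\eta-\varphi\mathbf 1_{[0,\ell]}\,dr,\qquad\nu=\frac{\tilde\nu}{(1+d)L},
\end{equation}
where $P$ is chosen to give $\nu$ mass one. Since $\int_0^\ell\varphi=2s-s^2/\ell$, \eqref{moments} gives
\begin{align}
\beta&\triangleq P-2s+\eps\lambda\nonumber\\
&=(1+d-\theta)L-\eps(\lambda+d)+O(\Delta).\label{beta}
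\end{align}
Thus $P=dL+2s+O(k^{-3/4})\ge dL$. So $\nu$ is a probability law, and
\begin{equation}\label{P}
\eps P\ge\bar s^2=s^2+12s\eps+36\eps^2.
\end{equation}
Since $\int_0^\ell r\varphi(r)\,dr=s^2(\frac12+\log\frac\ell s)$ and $1+d=A/B$, the mean of $\nu$ is
\[
\frac BA\Big[\frac{\theta^2L}{2}+\eps\lambda-d\eps\Big(\lambda+\frac12\Big)\Big]+O(\Delta).
\]
By continuity, some $\theta$ makes the means sum to $B$, and then
\begin{equation}\label{thetab}
2A(\theta-1)=\eps\sum_i\big[d(\lambda_i+\tfrac12)-\lambda_i\big]+O(\Delta).
\end{equation}
The atom of $\nu$ tends to $1-B/A$, and its density tends to $B/(AL)$ uniformly on compact subsets of $(0,L)$. Hence, for large $k$, Theorem~\ref{stable} with $R=B$ gives a strategy with marginals $\nu_i$.

We show that $H\triangleq F*\tilde\nu$ satisfies
\begin{equation}\label{H}
H(x)\le x+\beta+O(\Delta)\qquad(x\ge0).
\end{equation}

\emph{Case 1.} $s\le x\le\ell+s$. First,
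\[
\int_\ell^\infty\varphi(r)F(x-r)\,dr\le\frac{2s^3}{\ell^2}+\frac{s^2}{\ell}K(s)=O(\Delta),
\]
as is seen by splitting the integral at $\ell+2s$. Next,
\[
\int_0^\infty\varphi(r)K(x-r)\,dr\le\frac{12s\eps}{x}.
\]
Indeed, the range $r<x/2$ contributes at most $(2\eps/x)\int\varphi=4s\eps/x$, and the range $r>3x/2$ contributes a negative amount. In between, $|\varphi'|\le8s/x^2$. As $K$ is odd, this range contributes
\[
\int_0^{x/2}K(t)\big[\varphi(x-t)-\varphi(x+t)\big]dt\le\frac{8s\eps}x.
\]
Together, these estimates give
\[
\int_0^\ell\varphi(r)F(x-r)\,dr\ge2s-\frac{s^2+12s\eps}{x}-O(\Delta).
\]
Also $PF(x)=P-\eps P/x+O(\Delta)$ by \eqref{K}. Lemma~\ref{common} now yields
\[
H(x)\le x+\beta+\frac{s^2+12s\eps-\eps P}{x}+O(\Delta),
\]
and \eqref{P} gives \eqref{H}.

\emph{Case 2.} $x>\ell+s$. By \eqref{beta}, $x+\beta$ exceeds the whole mass $(1+d)L$ of $\tilde\nu$.

\emph{Case 3.} $0\le x<s$. By \eqref{P} and $k^{-1}<6\eps$,
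\[
H'(x)\ge PF'(x)\ge\frac{\bar s^2}{x^2+k^{-2}}\ge1,
\]
so \eqref{H} follows from its value at $s$. Moreover, for fixed $u<1$ and large $k$, $H'-1$ is bounded away from zero on $[u\bar s,\frac{1+u}2\bar s]$. Hence \eqref{H} holds with a slack of order $\bar s$ when $x\le u\bar s$.

By \eqref{H}, player $a$ earns at most $\frac{B}{2A^2}(A+\sum_i\beta_i)+O(\Delta)$. From \eqref{beta} and \eqref{thetab},
\[
\sum_i\beta_i=2Ad-d\eps\sum_i(\lambda_i+\tfrac32)+O(\Delta).
\]
The bound is therefore $1-W(k)+O(\Delta)$. The slack in Case~3 gives the second claim.
\end{proof}

The two guarantees match, which gives our main result.

\begin{theorem}\label{value}
Let $A>B>0$ and $v_1<B/(2A)$. As $k\to\infty$,
\begin{align*}
V^a(k)={}&1-\frac{B}{2A}\\
&-\frac{D}{4\pi A^2k}\sum_{i=1}^n\Big(3+\log\frac{2\pi ABv_ik}{D}\Big)\\
&+O(k^{-3/2}\log k).
\end{align*}
For large $k$, strategies with the marginals \eqref{mu} and \eqref{nu} exist, and they guarantee $V^a(k)$ and $V^b(k)$, respectively, to within $O(k^{-3/2}\log k)$.
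\end{theorem}
\begin{proof}
Propositions~\ref{playera} and \ref{playerb} give $V^b(k)=W(k)+O(\Delta)$ and both guarantees. Substitute $\eps=1/(\pi k)$ and $\lambda_i=\frac12\log(2\pi ABv_ik/D)$.
\end{proof}

The restriction on $v_1$ is needed: if $B/(2A)<v_1<1/2$, even the limit differs. To see this, take a small $\gamma$ with $B<L_1-\gamma$. Start from the laws $\Unif[0,\theta L_i]$ and cap the first at $L_1-\gamma$. The means sum to $A$ for some $\theta>1$ with $\theta-1=O(\gamma^2)$, so Theorem~\ref{stable} applies with $R=A$. Player $b$ cannot reach the cap, and hence $\limsup_kV^b(k)\le B/(2A\theta)<B/(2A)$.

\subsection{Small Allocations in Exact Equilibria}
The error in Theorem~\ref{value} is small enough to force every exact NE to resemble \eqref{mu} near zero.

\begin{theorem}\label{floor}
Let $A>B>0$ and $v_1<B/(2A)$, and recall that $\bar s_i=\sqrt{2ADv_i/(\pi Bk)}$. Choose any mixed NE for each $k$. For every $i$ and every fixed $u>0$, as $k\to\infty$,
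\[
\Pr(x_i\le u\bar s_i)=
\begin{cases}
O(k^{-1}\log k),&u<1,\\
(u+o(1))\,\bar s_i/L_i,&u>1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The equilibrium strategy of $a$ earns at least $V^a(k)=1-W(k)+O(\Delta)$ against the strategy of Proposition~\ref{playerb}. For $u<1$, this gives $k^{-1/2}\Pr(x_i\le u\bar s_i)=O(\Delta)$, which is the first claim.

Let $\mu_l^*$ be the equilibrium marginals of $a$. Put $G_l=F*\mu_l^*$ and $\mathcal U(\bs\sigma)=\sum_lv_l\int G_l\,d\sigma_l$. The marginals of any strategy of $b$ satisfy $\mathcal U\le V^b(k)$, while the tuple \eqref{nu} satisfies $\mathcal U(\bs\nu)\ge V^b(k)-O(\Delta)$. Also
\begin{equation}\label{Gzero}
G_l(0)\le\Pr(x_l\le\bar s_l/2)+K(\bar s_l/2)=O(k^{-1/2}).
\end{equation}
Fix $i$ and $1<u<u'$. Let $I=[u\bar s_i,u'\bar s_i]$ have midpoint $m$, and define
\[
\tau_l=\frac mB(\delta_0-\nu_l)+\mathbf 1_{l=i}\,(\Unif(I)-\delta_0).
\]
This tuple is balanced, with mass zero. The density of $\nu_i$ on $I$ and the atoms of all $\nu_l$ are bounded away from zero. So, for a small fixed $c>0$ and large $k$, both tuples $\bs\nu\pm c\bar s_i\bs\tau$ are nonnegative and satisfy the hypotheses of Theorem~\ref{stable}. Both are thus available to $b$, and so $|\mathcal U(\bs\tau)|=O(\Delta/\bar s_i)=o(\bar s_i)$. Since $\mathcal U(\bs\nu)\to B/(2A)$, \eqref{Gzero} gives
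\[
\frac1{|I|}\int_IG_i-G_i(0)=\frac m{L_i}+o(\bar s_i).
\]

Rescale by setting
\[
\hat G(u)=\frac{L_i}{\bar s_i}G_i(u\bar s_i),\quad\hat M(u)=\frac{L_i}{\bar s_i}\Pr(x_i\le u\bar s_i).
\]
As $\hat G$ is increasing, short intervals on either side of $u$ show that $\hat G(u)-\hat G(0)\to u$ for each $u>1$. By \eqref{Gzero}, $\hat M(T)\le2\hat G(T)=O(1)$ for each fixed $T$. For fixed $0\le u<u'<T$, \eqref{K} gives
\begin{align*}
\hat G(u')&\ge(1-o(1))\hat M(u),\\
\hat G(u)&\le\hat M(u')+o(1)\hat M(T)+\frac1{d(T-u)}.
\end{align*}
Since $T$ is arbitrary, $\hat G(u)\le\hat M(u')+o(1)$. Taking $u=0$ and $u'=1/2$ gives $\hat G(0)\to0$, by the first claim. Hence $\hat G(u)\to u$ for $u>1$, and the two inequalities give $\hat M(u)\to u$.
\end{proof}

Thus the richer player almost never goes appreciably below the garrison $\bar s_i$. The probability $\bar s_i/L_i$ that the classical solution spreads over $[0,\bar s_i]$ is asymptotically concentrated at $\bar s_i$.

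\section{An Illustrative Example}
Let $\bs v=(0.4,0.3,0.3)$, $A=10$, $B=9$, and $k=50$. The hypothesis of \cite[Theorem~4]{FSSB} holds for all $k\ge1.64$, whereas Theorem~\ref{pure} gives $k^*<0.58$. One of the asserted equilibria is $\bs y=(3,3,3)$, $\bs x\approx(3.366,3.317,3.317)$, where $a$ earns about $0.981$. By switching to $(0,4.5,4.5)$, player $b$ raises its own payoff from about $0.019$ to more than $0.59$.

Here $v_1<B/(2A)=0.45$. The explicit terms of Theorem~\ref{value} sum to about $0.5494$, and the garrisons are about $(0.075,0.065,0.065)$. Our error constants are not explicit, so we add a cruder check that holds for every $k$. For $t\ge0$ we have $\int_0^LF(t-r)\,dr\le t+\Lambda(L)$. Playing the classical marginals \eqref{base} therefore shows that
\[
\Big|V^a(k)-1+\frac B{2A}\Big|\le\frac1{2A}\sum_i\Lambda(L_i).
\]
By \eqref{Lam}, this gives $|V^a(50)-0.55|<0.007$.

\section{Conclusion}
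In this paper, we have determined all pure equilibria of the GCBG with unequal budgets. One exists only when the payoff is flat enough for both players to commit everything to a single battlefield. When every battlefield is worth less than $B/(2A)$, we have computed the value for large $k$ up to $O(k^{-3/2}\log k)$, constructed strategies of that accuracy, and identified the garrison kept by the richer player in every equilibrium. The corresponding expansion for $v_1\ge B/(2A)$ remains open.

\end{document}
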